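\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bfm}{\mathbf{m}}

\title{A short proof of the rate of convergence\\
of shallow neural networks learned by gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Kohler, Langer and Walk showed that a randomly initialized sigmoidal
network with one hidden layer, trained by gradient descent, has an expected
$L_2$ error of order at most $(\log n)^4/\sqrt n$ if the Fourier transform
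of the regression function satisfies a decay condition. We give a short,
self-contained proof of this theorem. An induction shows that the trained
network predicts almost the same value as a ridge regression estimate, whose
error is then obtained from a leave-one-out identity. No empirical process
theory, no exponential concentration inequality and no descent analysis of a
nonconvex function is needed. For the same estimate and under the same
assumptions, the proof yields the smaller bound $(\log n)/\sqrt n$. The
logarithm disappears if the conditional variance is bounded.
\end{abstract}

\section{Introduction}

\subsection{Scope of this article}

An error bound for a trained neural network has to account for approximation,
optimization and generalization at once. Braun, Kohler, Langer and Walk (2024)
achieved this for networks with one hidden layer. Their proof follows the
values of a nonconvex criterion along the iteration, and it passes from the
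sample to the population by a bound which is uniform over a class of networks.
It also reveals that the inner weights hardly move. This suggests the question
studied here:
\begin{center}
\textit{Can the theorem be proved by computing the error of a single linear
estimate?}
\end{center}
We show that it can, without changing the network, the training procedure or
any of the parameters.

\subsection{Nonparametric regression}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically
distributed with values in $[0,1]^d\times\R$ and with $\EXP\{Y^2\}<\infty$.
An estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ is computed from the last $n$ of
these pairs and is judged by its $L_2$ error
$\int|m_n(x)-m(x)|^2\,\PROB_X(dx)$ (cf.\ Gy\"orfi et al.\ (2002)).
We regard $m$ as an integrable function on $\R^d$ and express its smoothness
through
\[
\hat F(\omega)=(2\pi)^{-d/2}\int_{\R^d}e^{-i\omega^Tx}\,m(x)\,dx .
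\]
Under our assumptions $\hat F$ is integrable, and $m$ is always understood to
be the continuous representative
\begin{equation}\label{inv}
m(x)=(2\pi)^{-d/2}\int_{\R^d}e^{i\omega^Tx}\,\hat F(\omega)\,d\omega
\qquad(x\in\R^d)
\end{equation}
(cf.\ Remark \ref{reversion}).

\subsection{Main results}

We prove Theorem 2.1 of Braun et al.\ (2024) with $\log n$ in place of
$(\log n)^4$. To this end we replace each initial neuron by the indicator
function of a half-space and consider ridge regression on these indicators.
The proof has three parts. Firstly, $m$ is the expectation of a linear
combination of the indicators, so the approximation error is the variance of a
sample mean. Secondly, the error of the ridge estimate at a new point is
expressed by the hat matrix of all $n+1$ points, and symmetry reduces its
expectation to a fixed design calculation. Thirdly, gradient descent for the
network differs from gradient descent for the ridge problem by perturbations
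which are smaller than every power of $1/n$ and which are never amplified.
Apart from Fourier inversion, only calculus, linear algebra and the
inequalities of Markov and Jensen are used.

\subsection{Discussion of related results}

\subsubsection{On the original proof}

The only earlier proof known to us is that of Braun et al.\ (2024), which is
outlined in their Section 5 and carried out in a supplement. It combines an
approximation lemma valid with high probability, a recursion for the values of
the penalized empirical risk, bounds on the weights during training, and
covering number arguments from empirical process theory. Its optimization step
concludes that the empirical risk is small, which is why a uniform deviation
bound is required afterwards.

The simplification comes from identifying the prediction of the trained
network instead of its empirical risk. The uniform bound then becomes
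unnecessary, the responses need not be truncated, and the approximation result
is needed only in expectation. The individual tools have the following origins.

\subsubsection{On the optimization error}

That steep logistic neurons act like indicators and barely move during
training is the key observation of Braun, Kohler and Walk (2019) and Braun et
al.\ (2024). We take from the latter article the event that no data point lies
near one of the initial hyperplanes, and we include the test point in it.
Comparing the trajectory with that of a linear model is familiar from lazy
training (Chizat, Oyallon and Bach (2019)). Adding up perturbations along
nonexpansive gradient steps is also standard, see, e.g., Hardt, Recht and
Singer (2016).

\subsubsection{On the generalization error}

The leave-one-out identity below goes back to Craven and Wahba (1979). Risk
bounds based on leaving out one point and on exchangeability appear in Forster
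and Warmuth (2002) and Zhang (2003). Our Lemma \ref{leridge} is a variant of
two known bounds for ridge regression: Theorem 2.2 in Va\v{s}kevi\v{c}ius and
Zhivotovskiy (2023), and Theorem 1 in Mourtada and Rosasco (2022). The latter
has the same leading factor and assumes a linear regression function and a
bounded conditional variance. We prove the version needed here directly. For
ridge regression with random features and a target in the associated kernel
space, the rate $1/\sqrt n$ was obtained by Rudi and Rosasco (2017) with about
$\sqrt n\log n$ features.

\subsubsection{On the approximation error}

Writing $m$ as a mixture of half-space indicators and sampling from the
mixture is the method of Barron (1993), who used an argument of Maurey.
Sampling distributions which do not depend on $m$ were studied by Igelnik and
Pao (1995) and Gonon, Grigoryeva and Ortega (2023), among others. Our Lemma
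\ref{leappr} is a counterpart in expectation of Lemma 5.1 in Braun et al.\
(2024). Its proof by polar coordinates parallels that of Lamperski and Lekang
(2024) for ReLU networks.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix and
$T_\kappa z=\max\{-\kappa,\min\{z,\kappa\}\}$ for truncation at height
$\kappa$. The constants $c_1,c_2,\dots$ are positive and do not depend on $n$.

\subsection{Outline}

Section \ref{se2} describes the estimate and states the theorem. All proofs
are given in full in Section \ref{se3}.

\section{A neural network estimate learned by gradient descent}\label{se2}

We recall the estimate of Braun et al.\ (2024). Let
$\sigma(z)=1/(1+e^{-z})$. A weight vector $\bw=(\alpha,\beta,\gamma)$ consists
of outer weights $\alpha=(\alpha_0,\dots,\alpha_{K_n})^T$ and inner weights
$\beta_k\in\R^d$, $\gamma_k\in\R$ $(k=1,\dots,K_n)$. The corresponding network
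and its penalized empirical risk are
\[
f_\bw(x)=\alpha_0+\sum_{k=1}^{K_n}\alpha_k\,\sigma(\beta_k^Tx+\gamma_k),
\qquad
F(\bw)=\frac1n\sum_{i=1}^n|Y_i-f_\bw(X_i)|^2+\frac{c_2}{K_n}\|\alpha\|^2 .
\]
In the starting vector $\bw(0)=(\alpha^{(0)},\beta^{(0)},\gamma^{(0)})$, the
outer weights are arbitrary (possibly random) subject to
\[
|\alpha_0^{(0)}|\le c_3,\qquad|\alpha_k^{(0)}|\le c_4/K_n
\quad(k=1,\dots,K_n).
\]
Each $\beta_k^{(0)}$ is uniform on the sphere $\{x\in\R^d:\|x\|=B_n\}$ and
each $\gamma_k^{(0)}$ is uniform on $[-B_n\sqrt d,B_n\sqrt d]$. These $2K_n$
random variables are independent of one another and of the observations. All
weights are updated by
\[
\bw(t+1)=\bw(t)-\lambda_n\nabla F(\bw(t))\qquad(t=0,\dots,t_n-1),
\]
and the estimate is
\begin{equation}\label{est}
m_n(x)=T_{\kappa_n}f_{\bw(t_n)}(x),\qquad\kappa_n=c_5\log n .
\end{equation}

\begin{theorem}\label{th1}
Suppose that $X$ takes values in $[0,1]^d$, that
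$\EXP\{\exp(c_6Y^2)\}<\infty$, and that the regression function $m$ is bounded
and integrable over $\R^d$ with
\begin{equation}\label{decay}
|\hat F(\omega)|\le\frac{c_1}{\|\omega\|^{d+1}(\log\|\omega\|)^2}
\qquad(\|\omega\|\ge2).
\end{equation}
Define $m_n$ by \eqref{est} with
\begin{gather*}
K_n=\lceil c_7\sqrt n\rceil,\qquad
B_n=\frac{1}{\sqrt d}(\log n)^2K_n\,n^2,\qquad
L_n=c_8(\log n)^6K_n^{5/2},\\
\lambda_n=1/L_n,\qquad t_n=\lceil K_n(\log n)^2L_n\rceil .
\end{gather*}
Then, for all sufficiently large $n$,
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c_9\,\frac{\log n}{\sqrt n}.
\]
If in addition $\Var\{Y|X\}$ is bounded, the factor $\log n$ can be omitted.
\end{theorem}

\begin{remark}\label{reversion}
Convention \eqref{inv} is immaterial if $X$ has a density. For general
$\PROB_X$ it is implicit in the original statement, which would be false
without it. Indeed, let $d\ge2$ and let $X$ be uniform on an edge of the cube.
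Every bounded regression function on this edge, extended by zero, has
$\hat F=0$, but no estimate attains a fixed rate for all of them (Theorem 3.1
in Gy\"orfi et al.\ (2002)).
\end{remark}

Corollary 2.1 of Braun et al.\ (2024) is recovered with the same improvement.

\begin{corollary}\label{co1}
For radially symmetric $m$, Theorem \ref{th1} remains true if
$\int\|\omega\|\,|\hat F(\omega)|\,d\omega<\infty$ is assumed instead of
\eqref{decay}.
\end{corollary}

\section{Proofs}\label{se3}

We write $X_0=X$ for the test point and set
\[
p=K_n+1,\qquad\mu=\frac{c_2}{K_n},\qquad
v(x)=\Var\{Y|X=x\},\qquad V_n=\max_{0\le i\le n}v(X_i).
\]
The initial inner weights determine the feature vector
$\phi=(\phi_0,\dots,\phi_{K_n})^T$ with
\[
\phi_0(x)=1,\qquad
\phi_k(x)=1_{[0,\infty)}\big((\beta_k^{(0)})^Tx+\gamma_k^{(0)}\big)
\quad(k=1,\dots,K_n).
\]
Note that $\|\phi(x)\|^2\le p$. We compare $f_\bw$ and $F$ with
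\[
g_\bw(x)=\alpha^T\phi(x),\qquad
G(\bw)=\frac1n\sum_{i=1}^n|Y_i-g_\bw(X_i)|^2+\mu\|\alpha\|^2 ,
\]
which depend on $\bw$ only through $\alpha$. The unique $\alpha$ minimizing
$G$ is denoted by $\hat\alpha$.

\subsection{Approximation error of random half-spaces}

Let $s_d$ be the surface area of the unit sphere in $\R^d$ (with $s_1=2$), and
put
\[
M=\frac{s_d}{(2\pi)^{d/2}}\,\sup_{\|u\|=1}
\int_0^\infty(1+r)\,r^{d-1}\,|\hat F(ru)|\,dr .
\]
This number is finite, since $\hat F$ is bounded and, by \eqref{decay}, the
integrand is at most $2c_1/(r(\log r)^2)$ for $r\ge2$.

\begin{lemma}\label{leappr}
There is a random vector $\alpha^*\in\R^p$, which is a function of the initial
inner weights, such that
\[
\|\alpha^*\|^2\le5dM^2\qquad\text{and}\qquad
\EXP|(\alpha^*)^T\phi(x)-m(x)|^2\le\frac{4dM^2}{K_n}
\quad(x\in[0,1]^d).
\]
\end{lemma}

\begin{proof}
For $\|u\|=1$ and $s\in\R$ let
\[
h_u(s)=\frac{s_d}{(2\pi)^{d/2}}\,\mathrm{Re}
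\int_0^\infty e^{irs}\,\hat F(ru)\,r^{d-1}\,dr .
\]
By dominated convergence $h_u$ is continuously differentiable, with
$|h_u|\le M$ and $|h_u'|\le M$. The random variables $U_k=\beta_k^{(0)}/B_n$
and $\tau_k=-\gamma_k^{(0)}/B_n$ are independent and uniform on the unit
sphere and on $[-\sqrt d,\sqrt d]$, respectively, and
$\phi_k(x)=1_{\{\tau_k\le U_k^Tx\}}$. We write \eqref{inv} in polar
coordinates and use $|U_k^Tx|\le\sqrt d$ to get
\begin{align*}
m(x)=\EXP\{h_{U_k}(U_k^Tx)\}
&=\EXP\Big\{h_{U_k}(-\sqrt d)
+\int_{-\sqrt d}^{\sqrt d}h_{U_k}'(s)\,1_{\{s\le U_k^Tx\}}\,ds\Big\}\\
&=\alpha_0^*+\EXP\{\xi_k\,\phi_k(x)\},
\end{align*}
where $\alpha_0^*=\EXP\{h_{U_1}(-\sqrt d)\}$ and
$\xi_k=2\sqrt d\,h_{U_k}'(\tau_k)$. Set $\alpha_k^*=\xi_k/K_n$ for
$k=1,\dots,K_n$. Since $\xi_k^2\le4dM^2$, we have
$\|\alpha^*\|^2\le M^2+4dM^2/K_n\le5dM^2$. Moreover,
$(\alpha^*)^T\phi(x)-m(x)$ is the centered mean of the $K_n$ independent
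variables $\xi_k\phi_k(x)$, each of variance at most $4dM^2$.
\end{proof}

\subsection{Generalization error of the ridge estimate}

\begin{lemma}\label{leridge}
Regard the initial inner weights, and hence $\phi$, as fixed. For every
$a\in\R^p$,
\[
\EXP|\hat\alpha^T\phi(X_0)-m(X_0)|^2\le\Big(1+\frac{p}{n\mu}\Big)^2
\Big(\EXP|a^T\phi(X)-m(X)|^2+\mu\|a\|^2+\frac pn\,\EXP V_n\Big).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the matrix with the $n+1$ rows
$\phi(X_0)^T,\dots,\phi(X_n)^T$, and set
\[
S=\Phi^T\Phi+n\mu I,\qquad H=(H_{ij})_{0\le i,j\le n}=\Phi S^{-1}\Phi^T .
\]
For $y\in\R^{n+1}$, the function $Q_y(b)=\|y-\Phi b\|^2+n\mu\|b\|^2$ has the
unique minimizer $b=S^{-1}\Phi^Ty$, for which $\Phi b=Hy$. The matrix $H$ is
symmetric, has rank at most $p$ and has its eigenvalues in $[0,1]$. Therefore
\begin{equation}\label{hat}
\|Hy-y\|^2\le Q_y(a)\qquad\text{and}\qquad
\sum_{i,j=0}^nH_{ij}^2=\mathrm{tr}(H^2)\le p .
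\end{equation}
With $z=S^{-1}\phi(X_0)$ we have $H_{00}=\phi(X_0)^Tz$, hence
$H_{00}^2\le p\|z\|^2$ and
\[
H_{00}=z^TSz\ge H_{00}^2+n\mu\|z\|^2\ge H_{00}^2\,(1+n\mu/p).
\]
Thus $H_{00}\le p/(p+n\mu)$, that is,
\begin{equation}\label{lev}
1-H_{00}\ge\Big(1+\frac{p}{n\mu}\Big)^{-1}.
\end{equation}

Now label the test point with its own prediction, i.e., take
$y=(\hat\alpha^T\phi(X_0),Y_1,\dots,Y_n)^T$. Then $Q_y$ is the sum of $nG$ and
a square which vanishes at $\hat\alpha$. So $\hat\alpha$ minimizes $Q_y$, and
$y_0=(Hy)_0$. Put
\[
\Delta=\hat\alpha^T\phi(X_0)-m(X_0),\qquad\epsilon_j=Y_j-m(X_j),\qquad
\bfm=(m(X_0),\dots,m(X_n))^T .
\]
Since $y=\bfm+(\Delta,\epsilon_1,\dots,\epsilon_n)^T$, the equation
$y_0=(Hy)_0$ reads
\begin{equation}\label{loo}
(1-H_{00})\,\Delta=(H\bfm-\bfm)_0+\sum_{j=1}^nH_{0j}\,\epsilon_j .
\end{equation}
Given $X_0,\dots,X_n$, the $\epsilon_j$ are independent and centered with
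variances at most $V_n$. Hence the conditional second moment of \eqref{loo} is
at most $R_0$, where
\[
R_i=(H\bfm-\bfm)_i^2+V_n\sum_{j=0}^nH_{ij}^2\qquad(i=0,\dots,n).
\]
Interchanging $X_0$ and $X_i$ turns $R_0$ into $R_i$, so all $R_i$ have the
same expectation. By \eqref{hat},
\[
\EXP\{(1-H_{00})^2\Delta^2\}\le\frac{1}{n+1}\,\EXP\sum_{i=0}^nR_i
\le\frac{\EXP\,Q_{\bfm}(a)+p\,\EXP V_n}{n+1}.
\]
It remains to insert \eqref{lev} and
$\EXP\,Q_{\bfm}(a)=(n+1)\,\EXP|a^T\phi(X)-m(X)|^2+n\mu\|a\|^2$.
\end{proof}

\subsection{Gradient descent reproduces the ridge estimate}

Let $A_n$ be the event that
\begin{equation}\label{event}
\frac1n\sum_{i=1}^nY_i^2\le n\qquad\text{and}\qquad
\min_{0\le i\le n,\ 1\le k\le K_n}
|(\beta_k^{(0)})^TX_i+\gamma_k^{(0)}|\ge(\log n)^2 .
\end{equation}

\begin{lemma}\label{legd}
There is an $n_0$, depending only on $d,c_2,c_3,c_4,c_7,c_8$, such that for
$n\ge n_0$ we have on $A_n$
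\[
|f_{\bw(t_n)}(X_0)-\hat\alpha^T\phi(X_0)|\le1/n .
\]
\end{lemma}

\begin{proof}
The number $\eta=\exp(\sqrt{d+1}-(\log n)^2)$ tends to zero faster than every
power of $1/n$, so crude polynomial bounds will suffice. By the choice of the
parameters, $\mu\lambda_nt_n\ge c_2(\log n)^2$, and for large $n$
\[
p\le n,\quad 2\lambda_n(p+\mu)\le1,\quad\lambda_nt_n\le n,\quad
2\sqrt{n/\mu}+c_3+c_4\le n-1,\quad6n^5\eta\le1 .
\]

\textit{Step 1: gradient descent for $G$.} The Hessian of $G$ with respect to
$\alpha$ is $C=\frac2n\sum_{i=1}^n\phi(X_i)\phi(X_i)^T+2\mu I$, with
eigenvalues in $[2\mu,2(p+\mu)]$. One gradient step for $G$ is the map
\[
\Psi(\bw)=\bw-\lambda_n\nabla G(\bw)
=\big(\hat\alpha+(I-\lambda_nC)(\alpha-\hat\alpha),\,\beta,\,\gamma\big).
\]
The eigenvalues of $I-\lambda_nC$ lie in $[0,1-2\lambda_n\mu]$, so $\Psi$ does
not increase distances. Let $\bv(t)=(\bar\alpha(t),\beta^{(0)},\gamma^{(0)})$
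be the iterates of $\Psi$ started at $\bv(0)=\bw(0)$. We have
$\mu\|\hat\alpha\|^2\le\min G\le G(0)\le n$ and
$\|\alpha^{(0)}\|\le c_3+c_4$. Hence, for all $t$,
\begin{equation}\label{lin}
\|\bar\alpha(t)\|\le\|\hat\alpha\|+\|\alpha^{(0)}-\hat\alpha\|\le n-1,
\qquad
\|\bar\alpha(t_n)-\hat\alpha\|\le n\,e^{-2c_2(\log n)^2}.
\end{equation}

\textit{Step 2: near this path, $\nabla F$ is close to $\nabla G$.} Assume
$\|\bw-\bv(t)\|\le1$ for some $t$, and let $x\in\{X_0,\dots,X_n\}$. Then
$\|\alpha\|\le n$, and $z_k=\beta_k^Tx+\gamma_k$ differs from its initial
value by at most $\sqrt{d+1}$. By \eqref{event}, $z_k$ has its initial sign
and $e^{-|z_k|}\le\eta$. Both $|\sigma(z)-1_{[0,\infty)}(z)|$ and
$\sigma'(z)=\sigma(z)\sigma(-z)$ are at most $\sigma(-|z|)\le e^{-|z|}$, so
\[
|\sigma(z_k)-\phi_k(x)|\le\eta\qquad\text{and}\qquad0\le\sigma'(z_k)\le\eta .
\]
The derivatives of $f_\bw(x)$ with respect to $\alpha_k$ and
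$(\beta_k,\gamma_k)$ are $\sigma(z_k)$ and $\alpha_k\sigma'(z_k)\,(x,1)$.
Consequently, for large $n$,
\begin{equation}\label{close}
|f_\bw(x)-g_\bw(x)|\le n^2\eta,\qquad
\|\nabla_\bw f_\bw(x)-\nabla_\bw g_\bw(x)\|
\le\sqrt{K_n+(d+1)n^2}\;\eta\le n^2\eta .
\end{equation}
The penalties in $F$ and $G$ cancel, so that
\[
\nabla F(\bw)-\nabla G(\bw)=\frac2n\sum_{i=1}^n
\Big[(f_\bw-Y_i)\,(\nabla_\bw f_\bw-\nabla_\bw g_\bw)
+(f_\bw-g_\bw)\,\nabla_\bw g_\bw\Big](X_i).
\]
From \eqref{close}, $|f_\bw(x)|\le n^2$, $\|\nabla_\bw g_\bw(x)\|\le n$ and
$\frac1n\sum_{i=1}^n|Y_i|\le\sqrt n$ we conclude
\begin{equation}\label{grad}
\|\nabla F(\bw)-\nabla G(\bw)\|\le2\,(n^2+\sqrt n+n)\,n^2\eta\le6n^4\eta .
\end{equation}

\textit{Step 3: the two paths stay together.} We claim that
\begin{equation}\label{ind}
\|\bw(t)-\bv(t)\|\le t\,\lambda_n\cdot6n^4\eta\qquad(t=0,\dots,t_n).
\end{equation}
This is clear for $t=0$. If it holds for some $t<t_n$, then
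$\|\bw(t)-\bv(t)\|\le6n^5\eta\le1$, so \eqref{grad} applies to $\bw(t)$ and
\begin{align*}
\|\bw(t+1)-\bv(t+1)\|
&\le\|\Psi(\bw(t))-\Psi(\bv(t))\|
+\lambda_n\|\nabla F(\bw(t))-\nabla G(\bw(t))\|\\
&\le\|\bw(t)-\bv(t)\|+\lambda_n\cdot6n^4\eta .
\end{align*}
This proves \eqref{ind}. Finally, \eqref{close}, \eqref{ind} and \eqref{lin}
give
\[
|f_{\bw(t_n)}(X_0)-\hat\alpha^T\phi(X_0)|
\le n^2\eta+\sqrt p\,\big(6n^5\eta+n\,e^{-2c_2(\log n)^2}\big),
\]
which is at most $1/n$ for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Given $X_i$ and $\beta_k^{(0)}$, the variable
$(\beta_k^{(0)})^TX_i+\gamma_k^{(0)}$ is uniform on an interval of length
$2(\log n)^2K_nn^2$. Its absolute value is therefore less than $(\log n)^2$
with probability at most $1/(K_nn^2)$. Markov's inequality and the union bound
yield
\[
\PROB(A_n^c)\le\frac{\EXP\{Y^2\}}{n}+\frac{(n+1)K_n}{K_nn^2}
\le\frac{\EXP\{Y^2\}+2}{n}.
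\]
Let $n\ge n_0$ be so large that $|m|\le\kappa_n$. Then truncation does not
increase the distance to $m(X_0)$, and $|m_n-m|\le2\kappa_n$. By Lemma
\ref{legd},
\[
\EXP|m_n(X_0)-m(X_0)|^2\le2\,\EXP|\hat\alpha^T\phi(X_0)-m(X_0)|^2
+\frac{2}{n^2}+4\kappa_n^2\,\PROB(A_n^c).
\]
The left-hand side is the expected $L_2$ error of $m_n$. We apply Lemma
\ref{leridge} conditionally on the initial inner weights, which are
independent of the observations, and choose $a=\alpha^*$ from Lemma
\ref{leappr}. Averaging over these weights gives
\[
\EXP|\hat\alpha^T\phi(X_0)-m(X_0)|^2
\le\Big(1+\frac{K_n(K_n+1)}{c_2\,n}\Big)^2
\Big(\frac{(4+5c_2)\,dM^2}{K_n}+\frac{K_n+1}{n}\,\EXP V_n\Big).
\]
As $K_n=\lceil c_7\sqrt n\rceil$, the first factor is bounded, and the last
three displays imply
\begin{equation}\label{final}
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c_{10}\,\frac{1+\EXP V_n}{\sqrt n}.
\end{equation}
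This settles the case of a bounded conditional variance. In general
$v(X)\le\EXP\{Y^2|X\}$, and two applications of Jensen's inequality show
\[
\exp(c_6\,\EXP V_n)\le\sum_{i=0}^n\EXP\{\exp(c_6\,v(X_i))\}
\le(n+1)\,\EXP\{\exp(c_6Y^2)\}.
\]
Hence $\EXP V_n\le c_{11}\log n$, and \eqref{final} completes the proof.
\hfill$\Box$

\subsection{Proof of Corollary \ref{co1}}

Condition \eqref{decay} entered only through $M<\infty$. If $m$ is radially
symmetric, so is $\hat F$, and then
$M=(2\pi)^{-d/2}\int(1+\|\omega\|)\,|\hat F(\omega)|\,d\omega$. This is finite
because $\hat F$ is bounded and
$\int\|\omega\|\,|\hat F(\omega)|\,d\omega<\infty$.
\hfill$\Box$

\end{document}
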